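\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Var}{\mathsf{Var}}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}
\title{Exact Worst-Case Guarantees for Soft Best-of-$n$ Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft Best-of-$n$ sampling aligns a language model at inference time. It draws $n$ responses and returns one with probability proportional to $e^{r/\lambda}$, where $r$ is a reward and $\lambda$ a temperature. Mayrink Verdun, Oesterling, Lakkaraju and Calmon bounded the KL divergence between the tilted target and the output by $\log(1+v/n)$, where $v$ is the squared coefficient of variation of $e^{r/\lambda}$, and by $\sinh^2(1/2\lambda)/n$ for rewards in $[0,1]$.

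We sharpen both bounds. For rewards in $[0,1]$ we find the exact worst case for every $n$, every $\lambda$ and every $f$-divergence: it is given by a binary reward. In KL it is at most $\frac12\log(1+V(\lambda)/n^2)$, with an explicit and optimal constant $V(\lambda)$. For unrestricted rewards and fixed $v$, the worst case is asymptotic to $\gamma v/n$ with $\gamma\approx0.2162$. When $n\ge8$ and $1+v\ge2n$, it equals $-\log(1-(v/(1+v))^n)$, and no rule for choosing among $n$ samples does better. We also determine the smallest concave bound in terms of $(1+v)/n$.
\end{abstract}

\section{Introduction}

A large language model defines a distribution $P$ over responses to a prompt. Alignment seeks a nearby distribution whose responses score better under a reward function $r$. The standard formulation maximizes expected reward subject to a bound on the KL divergence to $P$, and leads to the exponential tilt \cite{csiszar}
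\begin{equation}
P^*_\lambda(x)=\frac{P(x)e^{r(x)/\lambda}}{\E_P[e^{r(X)/\lambda}]},\qquad\lambda>0.
\end{equation}
The normalizing constant is a sum over all responses, so $P^*_\lambda$ must be approximated using samples from $P$ and their rewards.

Best-of-$n$ sampling \cite{stiennon} keeps the highest-scoring of $n$ samples. Mayrink Verdun et al.\ \cite{soft} replaced the maximum by a softmax and called the method \emph{Soft Best-of-$n$}. Let $P_{n,\lambda}$ be its output distribution, and let $v$ be the squared coefficient of variation of $e^{r(X)/\lambda}$ under $P$. Their main theorem \cite[Thm.~1]{soft} states that
\begin{align}
\KL(P^*_\lambda\|P_{n,\lambda})&\le\log\Big(1+\frac vn\Big),\label{eq:old1}\\
\KL(P^*_\lambda\|P_{n,\lambda})&\le\frac1n\sinh^2\Big(\frac1{2\lambda}\Big)\qquad\text{if }0\le r\le1.\label{eq:old2}
\end{align}
Such bounds let one choose $n$ from a single summary of the problem. We ask for the best guarantees that these two summaries allow. Our results are the following.
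\begin{itemize}
\item We replace \eqref{eq:old2} by the exact worst case. Every problem with rewards in $[0,1]$ is the image of a binary problem under a channel, so the worst case of any $f$-divergence is a maximization over one real parameter (Theorem~\ref{thm:binary}). In KL this gives a closed-form bound that is always smaller than \eqref{eq:old2} and has the optimal leading constant at every temperature (Theorem~\ref{thm:closed}).
\item We replace \eqref{eq:old1} by a two-sided estimate whose upper side is strictly smaller whenever $n\ge2$ and $v>0$ (Theorem~\ref{thm:two}). For fixed $v$, the best asymptotic constant in front of $v/n$ is $0.2162\ldots$ (Corollary~\ref{cor:gamma}).
\item We find the smallest concave function of $(1+v)/n$ that bounds the error, and the exact worst case when $v$ is at least a small multiple of $n$. Both are optimal among \emph{all} rules that return one of $n$ samples (Theorem~\ref{thm:minimax}).
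\end{itemize}
The exact worst case at finite $n$ and smaller $v$ remains open.

\noindent\textbf{Prior Results.} Soft Best-of-$n$ is sampling importance resampling \cite{rubin} with weights $e^{r/\lambda}$. Divergence bounds of order $1/n$ for that procedure appear in \cite{huggins}. For a fixed problem, its bias and total variation error are known to be of order $1/n$ \cite{skare,agapiou,deligiannidis,shin}. On a fixed finite alphabet this already implies a KL error of order $1/n^2$, and Kurennoy et al.\ \cite[Thm.~2]{kurennoy} find the same scaling for nearly constant weights. We therefore do not claim that exponent as new. Our contribution is the extremal problems and the optimal constants, in bounds that hold at every $n$ and on every finite alphabet.

Other selection rules converge faster on a fixed problem. Exponential-noise Best-of-$n$ converges geometrically \cite{liu}, and independence Metropolis--Hastings is at least as accurate as Soft Best-of-$n$ in every $f$-divergence \cite[Thm.~1]{kurennoy}. The latter also attains the exact minimax total variation error under a bound on the density ratio \cite[Prop.~4]{kurennoy}. Theorem~\ref{thm:minimax} is a counterpart of that result for KL divergence under a variance constraint. In its range, neither rule improves on the worst case of Soft Best-of-$n$.

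\section{Preliminaries}

An \emph{instance} consists of a finite alphabet $\mathcal X$, a distribution $P$ with full support, and a reward $r:\mathcal X\to\mathbb R$. Logarithms are natural. We write $\E_P$ and $\E_*$ for expectation under $P$ and $P^*_\lambda$, and $d(a\|b)=\KL(\Ber(a)\|\Ber(b))$. The normalized weight is $W=W(X)=P^*_\lambda(X)/P(X)$, so that
\[
\E_PW=1,\qquad \Var_P(W)=v,\qquad \E_*W=1+v.
\]
Every positive, finitely supported $W$ with mean one comes from an instance, by taking $r=\lambda\log W$.

\begin{defn}
A \emph{selection rule} observes i.i.d.\ samples $X_1,\dots,X_n$ from $P$ and returns one of them. It may be randomized and may depend on the instance in any way.
\end{defn}

\begin{defn}[\cite{soft}]
\emph{Soft Best-of-$n$} is the selection rule that returns $X_i$ with probability $W(X_i)/\sum_jW(X_j)$. Its output distribution is $P_{n,\lambda}$, and we abbreviate $D_n=\KL(P^*_\lambda\|P_{n,\lambda})$.
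\end{defn}

Put $c=e^{1/\lambda}$. The \emph{binary instance} with parameter $p\in(0,1)$ has $P=\Ber(p)$ and $r(x)=x$. For it, $P^*_\lambda=\Ber(q)$ and $P_{n,\lambda}=\Ber(q_n)$, where
\begin{equation}\label{eq:q}
q=q(p)=\frac{cp}{1+(c-1)p},\qquad q_n=q_n(p)=\E\Big[\frac{cN}{n+(c-1)N}\Big],\qquad N\sim\mathrm{Bin}(n,p).
\end{equation}

We often use Chebyshev's association inequality: two nonincreasing functions of one real random variable have nonnegative covariance.

\section{Optimal Guarantees for Soft Best-of-$n$ Sampling}

We treat bounded rewards first and the coefficient of variation second. Complete proofs are in the appendix. All of them start from the formula of \cite[Lemma~1]{soft}, written here also as a Laplace transform.

\begin{lem}\label{lem:g}
Let $L(s)=\E_Pe^{-sW}$, and let $S$ be a sum of $n-1$ independent copies of $W$ under $P$. Then $P_{n,\lambda}(x)=P^*_\lambda(x)g(W(x))$, where
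\begin{equation}\label{eq:g}
g(w)=\E\Big[\frac n{w+S}\Big]=n\int_0^\infty e^{-ws}L(s)^{n-1}\,ds\ \ge\ \frac n{n-1+w}.
\end{equation}
In particular, $g$ is strictly decreasing, $\E_*g(W)=1$, and $D_n=-\E_*\log g(W)$.
\end{lem}
\begin{proof}
Each of the $n$ indices carries $x$ and is selected with probability $P(x)\E[W(x)/(W(x)+S)]$. The integral follows from $1/y=\int_0^\infty e^{-ys}ds$, and the inequality is Jensen's.
\end{proof}

\begin{thm}\label{thm:binary}
Fix $n\ge1$, $\lambda>0$ and an instance with $0\le r\le1$. There are $p\in(0,1)$ and a channel from $\{0,1\}$ to $\mathcal X$ that maps $\Ber(q(p))$ to $P^*_\lambda$ and $\Ber(q_n(p))$ to $P_{n,\lambda}$. Hence, for every divergence $D$ that satisfies the data-processing inequality,
\begin{equation}
\sup_{\text{instances with }0\le r\le1}D(P^*_\lambda\|P_{n,\lambda})=\sup_{0<p<1}D\big(\Ber(q(p))\,\|\,\Ber(q_n(p))\big).
\end{equation}
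\end{thm}
\begin{proof}[Proof sketch of Theorem~\ref{thm:binary}]
Choose $p$ so that the two instances have the same likelihood ratio \eqref{eq:g} at reward $1$. The difference of their likelihood ratios is the Laplace transform of a function with at most one sign change. This forces the binary ratio to be at least as large at reward $0$. The original ratio thus lies between the two binary values, which yields the channel.
\end{proof}

The theorem covers all $f$-divergences and R\'enyi divergences, in either order of the arguments. In particular, the best possible right-hand side in \eqref{eq:old2}, and its analogue for the reverse divergence, are
\[
K_n(\lambda)=\sup_{0<p<1}d(q\|q_n),\qquad K_n^{\mathrm{rev}}(\lambda)=\sup_{0<p<1}d(q_n\|q).
\]
To estimate them, define
\begin{equation}\label{eq:V}
V(\lambda)=\frac14\sinh^2\Big(\frac1\lambda\Big)\max_{|x|\le1}\,(1-x^2)(1+tx)^2,\qquad t=\tanh\Big(\frac1{2\lambda}\Big).
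\end{equation}
The maximum is attained at $x=2t/(1+\sqrt{1+8t^2})$ and lies between $1$ and $27/16$.

\begin{thm}\label{thm:closed}
For all $n\ge1$, $\lambda>0$ and instances with $0\le r\le1$,
\begin{align}
\KL(P^*_\lambda\|P_{n,\lambda})&\le K_n(\lambda)\le\frac12\log\Big(1+\frac{V(\lambda)}{n^2}\Big)<\frac1n\sinh^2\Big(\frac1{2\lambda}\Big),\label{eq:closed}\\
\KL(P_{n,\lambda}\|P^*_\lambda)&\le K^{\mathrm{rev}}_n(\lambda)\le\frac{V(\lambda)}{2n^2}.\label{eq:rev}
\end{align}
The constant is optimal for every $\lambda$: both $n^2K_n(\lambda)$ and $n^2K^{\mathrm{rev}}_n(\lambda)$ tend to $V(\lambda)/2$.
\end{thm}
\begin{proof}[Proof sketch of Theorem~\ref{thm:closed}]
The binomial average $q_n$ satisfies a first-order differential equation in $p$. At a maximizing $p$, this equation determines the gap between the log-odds of $q$ and $q_n$, so the binomial sum never has to be estimated. What remains is an inequality for two Bernoulli distributions with a known gap.
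\end{proof}

For example, at $\lambda=1/2$ and $n=100$, the bound \eqref{eq:old2} is about $1.4\times10^{-2}$ and the new closed form is about $2.4\times10^{-4}$. The reverse bound has a direct meaning for alignment: $\lambda\KL(P_{n,\lambda}\|P^*_\lambda)$ is the loss in the regularized objective $Q\mapsto\E_Q[r]-\lambda\KL(Q\|P)$. Since $V(\lambda)\le\frac{27}{64}\sinh^2(1/\lambda)$, we obtain a rule for choosing the temperature.

\begin{cor}
If $0\le r\le1$ and $\lambda\ge1/\arcsinh(2n\sqrt\epsilon)$, then both KL divergences between $P^*_\lambda$ and $P_{n,\lambda}$ are at most $\epsilon$.
\end{cor}

By Pinsker's inequality, Theorem~\ref{thm:closed} bounds the total variation error by $\sqrt{V(\lambda)}/(2n)$. The lower bound of order $n^{-1/2}$ stated in \cite[Thm.~2]{soft} therefore cannot hold. Nor does the binary example of \cite[App.~D]{soft} attain \eqref{eq:old1}. That computation discards a second-order Taylor term which, once multiplied by $n$, is of order $1/n$.

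We now allow arbitrary rewards and turn to \eqref{eq:old1}. Put
\[
U=\frac{W-1}n,\qquad A_n=\E_*\log(1+U),\qquad \delta_n=\E_*\frac U{1+U},\qquad \phi(u)=\log(1+u)-\frac u{1+u}.
\]
The proof of \eqref{eq:old1} in \cite{soft} consists of the two steps $D_n\le A_n\le\log(1+v/n)$. The next theorem measures the loss in the first step.

\begin{thm}\label{thm:two}
For every instance and $n\ge1$ we have $0\le\delta_n\le v/(n+v)$, with $\delta_n>0$ if $n\ge2$ and $v>0$. Moreover,
\begin{equation}\label{eq:two}
A_n+\log(1-\delta_n)\ \le\ D_n\ \le\ A_n-\Big(\frac{n-1}{n+v}\Big)^2\log(1+\delta_n).
\end{equation}
In particular,
\begin{equation}\label{eq:phi}
\big|D_n-\E_*\phi(U)\big|\le\frac{3v(1+v)}{n^2}.
\end{equation}
\end{thm}
\begin{proof}[Proof sketch of Theorem~\ref{thm:two}]
The lower bound in \eqref{eq:g} accounts for all but $\delta_n$ of the mass of $P_{n,\lambda}$. The ratio of $g$ to that bound is monotone, which gives the left inequality. Bernoulli's inequality inside the Laplace integral recovers part of the missing mass at each point, which gives the right one.
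\end{proof}

\begin{cor}\label{cor:gamma}
Let $\gamma=\max_{u>0}\phi(u)/u=0.2162\ldots$. For $n\ge2$,
\[
D_n\le\frac{\gamma v}n+\frac{5v+3v^2}{n^2}.
\]
For fixed $v>0$ and $n\to\infty$, the supremum of $D_n$ over instances with that value of $v$ is $(\gamma+o(1))v/n$.
\end{cor}

Thus the rate $1/n$ is correct if only $v$ is known. The instances that attain it change with $n$: they contain a rare response of weight about $2.16n$.

The error term in Corollary~\ref{cor:gamma} becomes large when $v$ is comparable to $n$. To cover that regime, define
\begin{equation}
\Psi(x)=\begin{cases}(\log2)^2\,x,&0<x\le1/\log2,\\ -\log(1-e^{-1/x}),&x\ge1/\log2.\end{cases}
\end{equation}

\begin{thm}\label{thm:minimax}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] Every instance satisfies $D_n\le\Psi\big(\frac{1+v}n\big)\le(\log2)^2\,\frac{1+v}n$.
\item[(b)] If $1+v\ge5n$, or if $n\ge8$ and $1+v\ge2n$, then
\begin{equation}\label{eq:exact}
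D_n\le-\log\Big(1-\Big(\frac v{1+v}\Big)^n\Big).
\end{equation}
\item[(c)] Consider any selection rule, with output distribution $Q$. For every $v>0$, the supremum of $\KL(P^*_\lambda\|Q)$ over instances with that value of $v$ is at least the right side of \eqref{eq:exact}. If a concave function $F$ on $(0,\infty)$ satisfies $\KL(P^*_\lambda\|Q)\le F((1+v)/n)$ for all $n$ and all instances, then $F\ge\Psi$.
\end{enumerate}
\end{thm}
\begin{proof}[Proof sketch of Theorem~\ref{thm:minimax}]
The law of $W$ enters $-\E_*\log g(W)$ twice, through the argument of $g$ and through $g$ itself. We apply the Gibbs variational inequality to the integral in \eqref{eq:g}, with test densities that are stochastically ordered in $w$. The association inequality then merges the two occurrences into the mean of a single function of $W$, which we bound by a concave function. Part (c) uses a target concentrated on one response, which no rule can return unless it is drawn.
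\end{proof}

In the range of (b), Soft Best-of-$n$ is therefore exactly minimax, even against rules that know the instance. The constant $(\log2)^2\approx0.48$ in (a) cannot be lowered by any rule. Because (a) involves $1+v$, it can exceed \eqref{eq:old1} when $v$ or $n$ is small. The upper bound in Theorem~\ref{thm:two} never does.

\section{Consequences for the Additive Reward Model}

The additive model of \cite{soft} has source $P^{\otimes m}$ and reward $\frac1m\sum_ir(x_i)$, with $0\le r\le1$. At block temperature $\lambda/m$ the target is $(P^*_\lambda)^{\otimes m}$. One can select each symbol separately or select among whole blocks.

\noindent\textbf{A. Symbolwise sampling.} Independent selection at each position has output $P_{n,\lambda}^{\otimes m}$. KL divergence is additive, so the worst-case error is exactly $mK_n(\lambda)$. By Theorem~\ref{thm:closed}, the least number of samples per symbol that guarantees error $\epsilon$ is
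\[
n=(1+o(1))\sqrt{\frac{mV(\lambda)}{2\epsilon}}\qquad\text{as }m/\epsilon\to\infty.
\]
The bound \eqref{eq:old2} asks for $m\sinh^2(1/2\lambda)/\epsilon$ samples.

\noindent\textbf{B. Blockwise sampling.} Importance sampling of blocks needs about $\exp(m\KL(P^*_\lambda\|P))$ samples \cite{chatterjee}. Above this threshold, Theorem~\ref{thm:two} gives the exact exponent of the error.

\begin{cor}\label{cor:block}
Let $r$ be nonconstant and $R>\KL(P^*_\lambda\|P)$. Let $D^{(m)}$ be the value of $D_n$ for the block instance with $n=\lceil e^{mR}\rceil$. With $W$ the single-symbol weight,
\[
\lim_{m\to\infty}-\frac1m\log D^{(m)}=\max_{0\le a\le2}\big\{aR-\log\E_*W^a\big\}.
\]
\end{cor}

Applying \eqref{eq:old1} to blocks gives only the term $a=1$, which is the maximum at just one rate $R$.

\section{Future Work}

The main open problem is the exact worst case for a given $v$ outside the range of Theorem~\ref{thm:minimax}(b). The instances behind Corollary~\ref{cor:gamma} and Theorem~\ref{thm:minimax} are both binary, but the first puts vanishing target mass on the heavy response and the second puts almost all of it there. We do not know whether binary instances remain extremal in between. It would also be useful to know the smallest $v$ at which Soft Best-of-$n$ is minimax among selection rules.

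\appendix

\noindent\emph{Roadmap.} Section~\ref{app:related} discusses related work and the origin of our tools. Sections~\ref{app:binary} and~\ref{app:closed} prove the results for bounded rewards. Sections~\ref{app:two} and~\ref{app:minimax} prove the results in terms of $v$. Section~\ref{app:block} treats blocks.

\subsection{Additional related work}\label{app:related}

\textbf{Divergence from the reference.} The works \cite{aminian,phan} bound $\KL(P_{n,\lambda}\|P)$. That quantity measures how far sampling moves from the base model, whereas ours measures how far it remains from the target.

\textbf{General selection rules.} Block and Polyanskiy \cite{block} study the sample complexity of selection in total variation under $f$-divergence constraints. The argument for Theorem~\ref{thm:minimax}(c), that a rule cannot return a response it has not drawn, is standard there and in \cite{kurennoy}. The new part of Theorem~\ref{thm:minimax} is the matching upper bounds.

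\textbf{Tools.} Theorem~\ref{thm:binary} is a comparison of experiments in the sense of Blackwell \cite{blackwell}, and its sign-change argument is a standard device of total positivity \cite{karlin}. Inequality \eqref{eq:mean} below is a known bound on the identric mean \cite{sandor}; we include a proof. Step~1 in Section~\ref{app:minimax} combines a stochastic ordering with a monotone likelihood ratio, as \cite{kurennoy} does for a different pair of samplers.

\subsection{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

Let $Y=e^{r(X)/\lambda}\in[1,c]$, $\mu=\E_PY$ and $\mathcal L(s)=\E_Pe^{-sY}$. If $Y$ is constant, then $P_{n,\lambda}=P^*_\lambda$ and a channel that ignores its input works. Otherwise $1<\mu<c$. By Lemma~\ref{lem:g}, $P_{n,\lambda}(x)=P^*_\lambda(x)G(Y(x))$, where
\[
G(y)=g(y/\mu)=n\mu\int_0^\infty e^{-ys}\mathcal L(s)^{n-1}ds.
\]
Define $\mu_p,\mathcal L_p,G_p$ in the same way for the law with mass $p$ at $c$ and $1-p$ at $1$.

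\emph{Step 1: matching at $c$.} Let $\bar p\in(0,1)$ satisfy $\mu_{\bar p}=\mu$. Convexity of $y\mapsto e^{-sy}$ gives $\mathcal L_{\bar p}\ge\mathcal L$, so $G_{\bar p}(c)\ge G(c)$. By \eqref{eq:g},
\[
G_0(c)=\frac n{n-1+c}<\frac n{n-1+c/\mu}\le G(c).
\]
By continuity, there is $p\in(0,\bar p]$ with $G_p(c)=G(c)$.

\emph{Step 2: $G_p(1)\ge G(1)$.} If $n=1$, then $G(y)=\mu/y$, so $\mu_p=\mu$ and equality holds. Let $n\ge2$, and put
\[
\theta=(\mu_p/\mu)^{1/(n-1)}\le1,\qquad H=\theta\mathcal L_p-\mathcal L.
\]
Fix $0<s_0<s_1$. The function $z\mapsto z^{s_1/s_0}$ is convex and increasing, and vanishes at $0$. Its chord over $[e^{-s_0c},e^{-s_0}]$ therefore has the form $az-b$ with $a>0$ and $b\ge0$. Thus $e^{-s_1y}\le ae^{-s_0y}-b$ on $[1,c]$, with equality at both endpoints. Taking expectations,
\[
\mathcal L(s_1)\le a\mathcal L(s_0)-b,\qquad\mathcal L_p(s_1)=a\mathcal L_p(s_0)-b.
\]
Hence $H(s_1)\ge aH(s_0)+b(1-\theta)\ge aH(s_0)$. Once $H$ is positive, it stays positive.

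The function $J=\mu_p\mathcal L_p^{n-1}-\mu\mathcal L^{n-1}$ has the same sign as $H$. So there is $s_*\in[0,\infty]$ with $J\le0$ on $(0,s_*)$ and $J>0$ on $(s_*,\infty)$. Step~1 says that $\int_0^\infty e^{-cs}J(s)ds=0$. If $s_*=\infty$, this forces $J=0$ and $G_p=G$. Otherwise
\[
G_p(1)-G(1)=n\int_0^\infty\big(e^{(c-1)s}-e^{(c-1)s_*}\big)e^{-cs}J(s)\,ds\ge0,
\]
because the integrand is nonnegative.

\emph{Step 3: the channel.} Since $G$ is decreasing, $G_p(c)\le G(Y(x))\le G_p(1)$ for every $x$. Write
\[
G(Y(x))=\alpha(x)G_p(c)+(1-\alpha(x))G_p(1),\qquad\alpha(x)\in[0,1].
\]
Lemma~\ref{lem:g} for the binary instance gives $q_n=qG_p(c)$ and $1-q_n=(1-q)G_p(1)$. Hence $\E_*G(Y)=1=qG_p(c)+(1-q)G_p(1)$. As $G_p(c)<G_p(1)$, it follows that $\E_*\alpha=q$. Therefore
\[
\Pr(x\mid1)=\frac{P^*_\lambda(x)\alpha(x)}q,\qquad\Pr(x\mid0)=\frac{P^*_\lambda(x)(1-\alpha(x))}{1-q}
\]
defines a channel. It maps $\Ber(q)$ to $P^*_\lambda$ and $\Ber(q_n)$ to $P^*_\lambda\,G(Y)=P_{n,\lambda}$.

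Data processing gives one inequality between the two suprema. The other holds because binary instances have rewards in $[0,1]$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

The first inequalities in \eqref{eq:closed} and \eqref{eq:rev} follow from Theorem~\ref{thm:binary}. Let $\sigma(z)=1/(1+e^{-z})$. Parametrize the binary instances by $z=\log\frac p{1-p}+\frac1\lambda$, so that $q=\sigma(z)$. Put
\[
\mu_p=1+(c-1)p,\qquad M(z)=\frac{n\mu_p}{c-1}.
\]
The function $M$ is increasing. We have $1/\mu_p=1-q+q/c$. Substituting $q=(1-x)/2$ gives $(c-1)/\mu_p=\sinh(1/\lambda)(1+tx)$, with $t$ as in \eqref{eq:V}. Hence
\begin{equation}\label{eq:VM}
\frac{V(\lambda)}{n^2}=\max_z\frac{\sigma'(z)}{M(z)^2}.
\end{equation}
Let $\eta=\max_{z'\le z}\sigma'(z')$. This equals $q(1-q)$ if $q\le1/2$, and $1/4$ otherwise. Since $M$ is increasing, \eqref{eq:VM} implies
\begin{equation}\label{eq:eta}
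\frac\eta{M(z)^2}\le\frac{V(\lambda)}{n^2}.
\end{equation}

\emph{Step 1: a differential equation.} Differentiate the binomial probabilities in \eqref{eq:q}, and use $(c-1)(N-np)=n+(c-1)N-n\mu_p$. This gives
\begin{equation}\label{eq:ode}
\frac{dq_n}{dz}=\E\Big[(N-np)\frac{cN}{n+(c-1)N}\Big]=\frac{cnp-n\mu_pq_n}{c-1}=M\,(q-q_n).
\end{equation}
The function $F(y)=cy/(1+(c-1)y)$ is strictly concave, and $F(y)\ge y$ on $[0,1]$. As $q_n=\E F(N/n)$, we get $p\le q_n<q$. So $q_n=\sigma(z-\ell)$ with $0<\ell\le1/\lambda$, and
\begin{equation}\label{eq:dd}
d(q\|q_n)=q\ell+\log(1-q+qe^{-\ell}),\qquad d(q_n\|q)=\int_0^\ell u\,\sigma'(z-u)\,du.
\end{equation}
Both are positive and tend to $0$ as $z\to\pm\infty$. Each therefore attains its maximum at a stationary point.

\emph{Step 2: the reverse divergence.} By \eqref{eq:ode},
\[
\frac d{dz}d(q_n\|q)=(q-q_n)(1-M\ell).
\]
At a maximizer, $\ell=1/M$. Then \eqref{eq:dd} and \eqref{eq:eta} give $d(q_n\|q)\le\eta\ell^2/2\le V(\lambda)/(2n^2)$.

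\emph{Step 3: the forward divergence.} By \eqref{eq:ode},
\[
\frac d{dz}d(q\|q_n)=q(1-q)\ell-\frac{M(q-q_n)^2}{q_n(1-q_n)}=q(1-q)\big(\ell-4M\sinh^2(\ell/2)\big).
\]
Put $x=\ell/2$. At a maximizer, $1/M=2\sinh^2(x)/x$. By \eqref{eq:eta}, it suffices to prove
\begin{equation}\label{eq:goal}
e^{2d(q\|q_n)}\le1+\frac{4\eta\sinh^4x}{x^2}.
\end{equation}

Suppose first that $q\le1/2$. By \eqref{eq:dd}, $e^{d(q\|q_n)}=\Gamma(\ell)$, where $\Gamma(u)=(1-q)e^{qu}+qe^{-(1-q)u}$. We have $\Gamma(0)=1$, $\Gamma'(0)=0$ and, for $u\ge0$,
\[
\Gamma''(u)=\eta\,e^{qu}\big(q+(1-q)e^{-u}\big)\le\eta\cosh(u/2).
\]
Thus $\Gamma(\ell)\le(1-4\eta)+4\eta\cosh x$. Since $0\le4\eta\le1$, convexity of the square gives $\Gamma(\ell)^2\le1+4\eta\sinh^2x$. This implies \eqref{eq:goal}, because $\sinh x\ge x$.

Suppose next that $q>1/2$, so that $4\eta=1$. In \eqref{eq:dd}, apply $\log y\le\log a+y/a-1$ with $a=(1-e^{-\ell})/\ell$. The terms in $q$ cancel, leaving
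\begin{equation}\label{eq:dmax}
d(q\|q_n)\le\log a+\frac1a-1=\log\frac{\sinh x}x+x\coth x-1.
\end{equation}
We also have
\begin{equation}\label{eq:mean}
x\coth x-1\le\tfrac12\log\big(1+\tfrac23\sinh^2x\big).
\end{equation}
Indeed, both sides vanish as $x\to0$, and the derivative of the right side minus the left is
\[
\frac1{2\sinh^2x}\Big(2x-\frac{3\sinh2x}{2+\cosh2x}\Big).
\]
This is nonnegative because $y(2+\cosh y)-3\sinh y=\sum_{j\ge1}(2j-2)y^{2j+1}/(2j+1)!$.

Finally, $\sinh(x)/x\le e^{x^2/6}$ gives $x^2/\sinh^2x\ge1-x^2/3\ge1-\frac13\sinh^2x$. Hence $1+\frac23\sinh^2x\le x^2/\sinh^2x+\sinh^2x$. Together with \eqref{eq:dmax} and \eqref{eq:mean}, this proves \eqref{eq:goal}.

\emph{Step 4: comparison with \eqref{eq:old2}.} Let $s=\sinh^2(1/2\lambda)$. Then $V(\lambda)\le\frac{27}{16}s(1+s)$, so
\[
1+V(\lambda)/n^2<1+2s/n+2s^2/n^2<e^{2s/n}.
\]

\emph{Step 5: optimality.} Fix the $p$ that attains \eqref{eq:VM}; it does not depend on $n$. Since $F$ is smooth on $[0,1]$ and $\E|N/n-p|^3=O(n^{-3/2})$, Taylor's theorem gives
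\[
q-q_n=-\frac{F''(p)\,p(1-p)}{2n}+O(n^{-3/2})=\frac{q(1-q)}M+O(n^{-3/2}).
\]
Both divergences are asymptotic to $(q-q_n)^2/(2q(1-q))$, and hence to $V(\lambda)/(2n^2)$. This matches the upper bounds.\hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:two} and Corollary~\ref{cor:gamma}}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $n=1$, then $\delta_1=0$ and $D_1=A_1$, so all claims hold. Let $k=n-1\ge1$ and $g_0(w)=n/(k+w)$. Then
\begin{equation}\label{eq:split}
\E_*g_0(W)=1-\delta_n,\qquad D_n=A_n-\E_*\log\frac{g(W)}{g_0(W)}.
\end{equation}
Since $\E_P[W-1]=0$,
\begin{equation}\label{eq:delta}
\delta_n=\E_P\Big[(W-1)\Big(\frac W{k+W}-\frac1n\Big)\Big]=\frac kn\,\E_P\frac{(W-1)^2}{k+W}.
\end{equation}
This is nonnegative, and positive if $v>0$. Jensen's inequality and $\E_*U=v/n$ give $\delta_n\le v/(n+v)$.

\emph{Lower bound.} The ratio $g(w)/g_0(w)=\E[(k+w)/(w+S)]$ has derivative $\E[(S-k)/(w+S)^2]$. This is nonpositive by the association inequality, because $\E S=k$. So $g/g_0$ and $g_0$ are both nonincreasing, and
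\[
\E_*[g/g_0]\;\E_*[g_0]\le\E_*[g]=1.
\]
Jensen's inequality in \eqref{eq:split} now gives $D_n\ge A_n+\log(1-\delta_n)$.

\emph{Upper bound.} Fix $w>0$ and put $\beta=k+w$. By Bernoulli's inequality and $\E_P[W-1]=0$,
\begin{align*}
\frac{g(w)}{g_0(w)}&=\beta\int_0^\infty e^{-\beta s}\big(e^sL(s)\big)^kds
\ge1+k\Big(\E_P\frac\beta{\beta+W-1}-1\Big)\\
&=1+\frac k\beta\,\E_P\frac{(W-1)^2}{\beta+W-1}.
\end{align*}
Since $\beta+W-1\le(k+W)\beta/k$, equation \eqref{eq:delta} shows that this is at least $1+(k/\beta)^2\delta_n$. Concavity of the logarithm gives
\[
\log\frac{g(w)}{g_0(w)}\ge\Big(\frac k{k+w}\Big)^2\log(1+\delta_n).
\]
The right side is convex in $w$, and $k+\E_*W=n+v$. Taking expectations in \eqref{eq:split} proves \eqref{eq:two}.

\emph{Proof of \eqref{eq:phi}.} Note that $\E_*\phi(U)=A_n-\delta_n$. From $\phi'(u)=u/(1+u)^2$ we get
\begin{equation}\label{eq:phibd}
0\le\phi(u)\le\min\{u,u^2/2\}\quad(u\ge0),\qquad0\le\phi(u)\le2u^2\quad(-\tfrac12\le u\le0).
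\end{equation}
The left side of \eqref{eq:two} gives
\[
D_n-\E_*\phi(U)\ge\delta_n+\log(1-\delta_n)=-\phi\Big(\frac{\delta_n}{1-\delta_n}\Big)\ge-\frac{v^2}{2n^2}.
\]
For the right side, use $\log(1+\delta_n)\ge\delta_n-\delta_n^2/2$ and $1-(k/(n+v))^2\le2(1+v)/n$. Then
\[
D_n-\E_*\phi(U)\le\frac{2(1+v)}n\,\delta_n+\frac{\delta_n^2}2\le\frac{3v(1+v)}{n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
If $W\le1$, then $W\phi(U)\le2U^2$ by \eqref{eq:phibd}. If $W>1$, then
\[
W\phi(U)=nU\phi(U)+\phi(U)\le\gamma nU^2+U^2/2.
\]
As $\E_PU^2=v/n^2$, we obtain $\E_*\phi(U)=\E_P[W\phi(U)]\le\gamma v/n+2v/n^2$. The upper bound follows from \eqref{eq:phi}.

For the lower bound, let $u$ attain $\gamma$ and take $n>v/u$. Let $W=1+nu$ with probability $p=v/(v+n^2u^2)$, and $W=1-v/(nu)$ otherwise. This weight is positive, with mean $1$ and variance $v$. Moreover,
\[
\E_*\phi(U)\ge p(1+nu)\phi(u)=(\gamma+o(1))\,v/n.
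\]
Another application of \eqref{eq:phi} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Parts (a) and (b) use the same lemma. A prime on $\Lambda_t$ denotes the derivative in $s$.

\begin{lem}\label{lem:gibbs}
Let $T>0$ be a finitely supported random variable. For each $t>0$, let $\Lambda_t$ be a continuously differentiable function on $[0,\infty)$ with $\Lambda_t(0)=0$, and let $\rho_t$ be a positive, differentiable probability density on $(0,\infty)$. Suppose that, for every $s$,
\begin{enumerate}
\item[(i)] $\Lambda_t'(s)$ is nonnegative and nonincreasing in $t$;
\item[(ii)] $-\partial_s\log\rho_t(s)$ is nondecreasing in $t$.
\end{enumerate}
Put $\bar\Lambda(s)=\E\Lambda_T(s)$ and
\[
h(t)=\int_0^\infty\rho_t(s)\big[ts+\Lambda_t(s)+\log\rho_t(s)\big]ds,
\]
and assume that each of the three terms is integrable. Then
\[
-\E\log\int_0^\infty e^{-Ts-\bar\Lambda(s)}ds\le\E h(T).
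\]
\end{lem}
\begin{proof}
By Jensen's inequality, for each $t$,
\[
-\log\int e^{-ts-\bar\Lambda(s)}ds\le\int\rho_t(s)\big[ts+\bar\Lambda(s)+\log\rho_t(s)\big]ds.
\]
By (ii), $\rho_{t'}/\rho_t$ is nonincreasing in $s$ when $t'>t$. Hence the tail $R_t(s)=\int_s^\infty\rho_t$ is nonincreasing in $t$. Tonelli's theorem, (i) and the association inequality give
\[
\E\int\rho_T\bar\Lambda=\int\E[R_T(s)]\,\E[\Lambda_T'(s)]\,ds\le\int\E[R_T(s)\Lambda'_T(s)]\,ds=\E\int\rho_T\Lambda_T.
\]
Combining the two displays proves the lemma.
\end{proof}

Throughout, put $\psi_w(s)=(1-e^{-ws})/w$ and $\psi(s)=1-L(s)=\E_*\psi_W(s)$.

\begin{proof}[Proof of (a)]
\emph{Step 1: replacing $L^{n-1}$ by an exponential.} Let $\tilde g(w)=n\int_0^\infty e^{-ws-n\psi(s)}ds$. We claim that
\begin{equation}\label{eq:poisson}
D_n\le-\E_*\log\tilde g(W).
\end{equation}
The function $\psi$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, with $\psi'(s)=\E_*e^{-sW}$. Define $a$ on $[0,1)$ by
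\[
a(\psi(s))=\frac{\E_*[e^{-sW}/g(W)]}{\E_*[e^{-sW}]}.
\]
The derivative of the right side is minus the covariance of $W$ and $1/g(W)$ under the law proportional to $e^{-sW}P^*_\lambda$. Since $1/g$ is increasing, $a$ is nonincreasing. It is also positive. Substituting $u=\psi(s)$ gives
\[
\E_*\frac{\tilde g(W)}{g(W)}=\int_0^1a(u)\,ne^{-nu}du,\qquad1=\E_*\frac{g(W)}{g(W)}=\int_0^1a(u)\,n(1-u)^{n-1}du.
\]
The two densities give $[0,u]$ the masses $1-e^{-nu}\le1-(1-u)^n$, and each superlevel set of $a$ is an initial interval. So the first integral is at most the second. By Jensen's inequality, $\E_*\log(\tilde g/g)\le0$, which is \eqref{eq:poisson}.

\emph{Step 2: concavity.} Let $B(t)=-\log(1-e^{-1/t})$ and $\kappa=(\log2)^2=0.4804\ldots$. With $y=1/t$ we have $B'(t)=y^2/(e^y-1)$. This increases in $y\in(0,1]$, since $2(1-e^{-y})\ge2y-y^2\ge y$ there. So $B$ is concave on $[1,\infty)$. Its tangent at $t=1/\log2$ is the line $\kappa t$. Hence $\Psi$ is concave, $\Psi(t)\le\kappa t$ for all $t$, and $B\le\Psi$ on $[1,\infty)$.

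\emph{Step 3: test densities.} Take $T=W/n$ under $P^*_\lambda$, and $\Lambda_t=\psi_t$. Then (i) holds, and rescaling $s$ gives $\tilde g(W)=\int_0^\infty e^{-Ts-\bar\Lambda(s)}ds$. Choose
\[
\rho_t(s)=\begin{cases}e^{-s},&t\le0.9,\\ \rho_1(s),&0.9<t<1,\\ e^{-ts-\psi_t(s)}/(1-e^{-1/t}),&t\ge1.\end{cases}
\]
For $t\ge1$ we have $-\partial_s\log\rho_t=t+e^{-ts}>1$, whose derivative in $t$ is $1-se^{-ts}>0$. So (ii) holds. We check that $h\le\Psi$ in each range.

For $t\ge1$, $h(t)=B(t)\le\Psi(t)$. For $t\le0.9$,
\[
h(t)=t+\frac1{1+t}-1=\frac{t^2}{1+t}\le\frac9{19}\,t<\kappa t.
\]
For the middle range, the tail of $\rho_1$ is $R_1(s)=(\exp(e^{-s})-1)/(e-1)\le e^{-s}$. Expanding the exponential,
\[
\int_0^\infty R_1=\frac1{e-1}\sum_{j\ge1}\frac1{j\cdot j!}>\frac{1+\frac14+\frac1{18}}{e-1}>0.759.
\]
Thus, for $0.9<t<1$,
\begin{align*}
h(t)-h(1)&=-(1-t)\int_0^\infty R_1+\int_0^\infty R_1(s)(e^{-ts}-e^{-s})\,ds\\
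&\le-(1-t)\Big(0.759-\frac1{2(1+t)}\Big)\le-0.49\,(1-t).
\end{align*}
Since $h(1)\le\kappa<0.49$, this gives $h(t)\le\kappa t$.

By \eqref{eq:poisson}, Lemma~\ref{lem:gibbs} and concavity, $D_n\le\E_*\Psi(W/n)\le\Psi((1+v)/n)$.
\end{proof}

\begin{proof}[Proof of (b)]
For $n=1$ the claim is $\E_*\log W\le\log\E_*W$. Let $k=n-1\ge1$, and put
\[
\bar w=1+v,\qquad B_n(w)=-\log\big(1-(1-1/w)^n\big).
\]
We must show that $D_n\le B_n(\bar w)$.

\emph{Step 1: the functions $\Lambda_w$.} For fixed $s$, let $f_s(y)=-\log(1-y)$ for $y\le\psi_1(s)$, and continue $f_s$ by its tangent line for larger $y$. This function is convex and increasing. Since $L(s)\ge e^{-s}$, we have $\psi(s)\le\psi_1(s)$, and so
\[
-\log L(s)=f_s(\E_*\psi_W(s))\le\E_*f_s(\psi_W(s)).
\]
Take $T=W$ under $P^*_\lambda$, and $\Lambda_w(s)=kf_s(\psi_w(s))$. Then $g(w)\ge n\int_0^\infty e^{-ws-\bar\Lambda(s)}ds$. Explicitly,
\begin{align*}
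w\le1:&\quad\Lambda_w=k\big[s+e^s(\psi_w-\psi_1)\big],&\Lambda_w'&=k\big[1+e^s(1-w)\psi_w\big],\\
w\ge1:&\quad\Lambda_w=-k\log(1-\psi_w),&\Lambda_w'&=k/\Delta,
\end{align*}
where $\Delta=1+(1-1/w)(e^{ws}-1)$. Both derivatives are positive and nonincreasing in $w$, and they agree at $w=1$. So (i) holds.

\emph{Step 2: test densities.} Choose $\rho_w(s)=ne^{-ns}$ for $w<n$, and $\rho_w(s)\propto e^{-ws-\Lambda_w(s)}$ for $w\ge n$. In the second range, $-\partial_s\log\rho_w=w+k/\Delta>n$. Using $\Delta\ge(1-1/w)e^{ws}$,
\[
\frac{\partial_w\Delta}{\Delta^2}\le\frac{\Delta-1}{w(w-1)\Delta^2}+\frac s\Delta\le\frac1{4w(w-1)}+\frac1{e(w-1)}<\frac1k.
\]
So $w+k/\Delta$ is increasing on $[n,\infty)$, and (ii) holds. Lemma~\ref{lem:gibbs} gives $D_n\le\E_*\bar h(W)$, where $\bar h=h-\log n$.

\emph{Step 3: bounds on $\bar h$.} For $w\ge n$ we have $n\int_0^\infty e^{-ws}(1-\psi_w)^kds=1-(1-1/w)^n$, so $\bar h(w)=B_n(w)$. For $w<n$,
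\[
\bar h(w)=\frac wn-1+\int_0^\infty ne^{-ns}\Lambda_w(s)\,ds.
\]
On $(0,1]$ this evaluates to
\[
\bar h(w)=\frac{(1-w)^2}{n(k+w)}\le\frac1{nk}.
\]
On $[1,n)$ it is convex, because $\psi_w(s)=\int_0^se^{-wu}du$ is convex in $w$ and $f_s$ is convex and increasing. At the endpoints, $\bar h(1)=0$ and, substituting $u=1-e^{-ns}$,
\[
\bar h(n^-)=-k\int_0^1\log(1-u/n)\,du\le\int_0^1u\,du=\frac12.
\]

\emph{Step 4: a tangent line.} Summing a geometric series gives
\begin{equation}\label{eq:Bn}
B_n'(w)=\frac n{\sum_{j=0}^{n-1}w(1-1/w)^{-j}}.
\end{equation}
The $j$th summand has logarithmic derivative $(w-j-1)/(w(w-1))$. Hence $B_n$ is increasing and concave on $[n,\infty)$. Let $\tau$ be its tangent line at $\bar w$. By Step~3, $\bar h\le\tau$ on $(0,\infty)$ provided that
\begin{equation}\label{eq:tau}
\tau(0)\ge\frac1{nk}\qquad\text{and}\qquad\tau(n)\ge\frac12.
\end{equation}
In that case $D_n\le\E_*\tau(W)=\tau(\bar w)=B_n(\bar w)$, as required.

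Suppose that $\bar w\ge5n$. We have $B_n(\bar w)\ge\log(\bar w/n)$, and $\bar wB_n'(\bar w)\le1$ by \eqref{eq:Bn}. So $\tau(0)\ge\log5-1>1/2$, and \eqref{eq:tau} holds.

Suppose instead that $n\ge8$ and $\bar w\ge2n$. By concavity, $\tau(0)$ and $\tau(n)$ are nondecreasing in $\bar w$, so it suffices to check \eqref{eq:tau} at $\bar w=2n$. Since $(1-\frac1{2n})^n$ increases with $n$,
\[
B_n(2n)\ge-\log\big(1-(15/16)^8\big)>0.908.
\]
The inequality of arithmetic and geometric means in \eqref{eq:Bn} gives
\[
2nB_n'(2n)\le\Big(1-\frac1{2n}\Big)^{(n-1)/2}\le e^{-7/32}<0.804.
\]
Thus $\tau(0)>0.104>1/56\ge1/(nk)$ and $\tau(n)>0.506$.
\end{proof}

\begin{proof}[Proof of (c)]
For $\varepsilon\in(0,1)$, take $\mathcal X=\{0,1\}$ and
\[
W(0)=\varepsilon,\qquad W(1)=1+\frac v{1-\varepsilon},\qquad P(1)=\frac{1-\varepsilon}{W(1)-\varepsilon}.
\]
This weight has mean $1$ and variance $v$. As $\varepsilon\to0$, we have $P(1)\to1/(1+v)$ and $P^*_\lambda(1)\to1$. Any selection rule has $Q(1)\le1-(1-P(1))^n$. Writing $\mathsf H$ for entropy,
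\[
\KL(P^*_\lambda\|Q)\ge-P^*_\lambda(1)\log\big(1-(1-P(1))^n\big)-\mathsf H(P^*_\lambda)\longrightarrow B_n(1+v).
\]
This proves the first claim.

For the second, fix $x>0$, take $1+v=nx$ and let $n\to\infty$. Then $F(x)\ge\lim_nB_n(nx)=B(x)>0$, which gives $F\ge\Psi$ on $[1/\log2,\infty)$. Since $F$ is positive and concave on $(0,\infty)$, the ratio $F(x)/x$ is nonincreasing. So for $x\le1/\log2$ we get $F(x)/x\ge(\log2)B(1/\log2)=(\log2)^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:block}}\label{app:block}

Let $C(a)=\log\E_*W^a$ for a single symbol. This function is strictly convex, with $C(0)=0$ and $C'(0)=\KL(P^*_\lambda\|P)<R$. Let $a\in(0,2]$ maximize $aR-C(a)$, and call the maximum $E>0$. Put $y=C'(a)$. Then $C'(0)<y\le R$, and either $y=R$ or $a=2$.

Apply Theorem~\ref{thm:two} to the block instance. Let $T=\frac1n\prod_iW(X_i)$, so that $U=T-1/n$, $1+v=e^{mC(1)}$ and $\E_*T^a\le e^{-mE}$.

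\emph{Upper bound.} If $a\le1$, then
\[
D^{(m)}\le A_n\le\E_*\log(1+T)\le\E_*T^a/a\le e^{-mE}/a.
\]
If $a>1$, convexity gives $R-C(1)\ge E/a\ge E/2$, so $(1+v)^2/n^2\le e^{-mE}$. By \eqref{eq:phibd}, $\phi(U)\le T^a+2/n^2$. Hence \eqref{eq:phi} gives $D^{(m)}\le6e^{-mE}$.

\emph{Lower bound.} Let $Z=(1+U)^{-1/2}$, so that $\E_*Z^2=1-\delta_n\le1$. By \eqref{eq:two} and Jensen's inequality,
\[
D^{(m)}\ge\log\E_*Z^2-2\E_*\log Z\ge-\log\frac{(\E_*Z)^2}{\E_*Z^2}\ge\Var_*(Z).
\]
Fix $y_0\in(C'(0),y)$. By the law of large numbers, the event $\{T\le e^{my_0}/n\}$ has target probability tending to $1$. Cram\'er's theorem \cite{dembo}, applied to the i.i.d.\ variables $\log W(X_i)$ at the level $y=C'(a)$, states that the event $\{T\ge e^{my}/n\}$ has target probability $e^{-m(ay-C(a))+o(m)}$.

Both thresholds lie in $[0,1]$, where $|dZ/dT|\ge2^{-5/2}$. So the values of $Z$ on the two events differ by at least $e^{-m(R-y)+o(m)}$. A variance is at least the product of the probabilities of two such events and the squared gap. Therefore
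\[
D^{(m)}\ge\exp\big(-m[ay-C(a)+2(R-y)]+o(m)\big)=e^{-mE+o(m)},
\]
where the last step uses $y=R$ or $a=2$.\hfill$\square$

\end{document}
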